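# Acute Separability: Neural Network Gradient Flows Reach the Optimum of the Convex Max-Margin Program on Positively Correlated Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on a two-layer ReLU network is known to reach the global optimum of the max-margin problem on orthogonally separable data. That hypothesis forbids any positive correlation between the classes. We prove the same conclusion for *acutely separable* data, in which each class subtends an acute angle when viewed from the cone generated by the other. Examples include two tight clusters at any positive angle, high-dimensional Gaussian mixtures with any two distinct unit means, and orthogonally separable data with hidden biases. The result holds from small initialization, under an explicit condition at any scale, and with high probability from Gaussian initialization at a width independent of the dimension. The limit is the unique solution of a two-neuron second-order cone program. As a condition on the class cones, acute separability is exact: it holds if and only if every KKT point is a global optimum for every dataset drawn from those cones.

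## 1 Introduction

A neural network can usually fit its training data in many ways, and the training algorithm chooses among them. For linear classifiers with the logistic loss, gradient descent chooses the direction of maximum margin [16]. For a homogeneous network $f(\theta;x)$ and data $(x_n,y_n)\in\mathbb R^d\times\{\pm1\}$, the corresponding problem is
$$
\min_\theta\ \tfrac12\|\theta\|^2\quad\text{s.t.}\quad y_nf(\theta;x_n)\ge1,\quad n\in[N].\tag{1}
$$
If gradient flow fits the data, it converges in direction to a KKT point of (1) [8, 9]. However, the flow need not fit the data, and the KKT point need not be even a local optimum [17].

Wang and Pilanci [19] approached global optimality through a convex reformulation of (1) for two-layer ReLU networks. Their main theorem (Theorem 4 in [19]) gives convergence to a global optimum from small balanced initialization, provided that
$$
x_n^Tx_{n'}>\tau\ \text{ if }y_n=y_{n'},\qquad x_n^Tx_{n'}\le\tau\ \text{ if }y_n\ne y_{n'}\tag{2}
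$$
holds with $\tau=0$. This is the orthogonal separability of Phuong and Lampert [14]. Later work removed the smallness assumption [6] and supplied rates [12], but kept the hypothesis on the data.

Those proofs depend on $\tau=0$ in an essential way. In that case a neuron never loses a point of its own class, and (1) splits into two independent linear problems. Both properties can fail once points with different labels are positively correlated.

We replace orthogonal separability by a condition that contains (2) for every $\tau\ge0$. Under this condition we show that the multipliers of every KKT point are feasible for the dual convex program, and that no weaker condition on the class cones guarantees global optimality of KKT points. We then prove that the flow fits the data. Activation patterns are no longer monotone, so we use a Lyapunov function to show that a neuron cannot grow without bound while neglecting a point of its own class.

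### 1.1 Related Work

The closest results concern orthogonally separable data. Phuong and Lampert [14] identified the limit of the flow, and [19] proved its optimality by convex duality. Lyu, Li, Wang and Arora [10, Theorem H.2] showed that all KKT points are global optima. Englert and Lazić [6] proved convergence at every scale from balanced initializations in which each class activates a neuron of its own sign. Min, Mallada and Vidal [12] quantified the alignment phase, and Min, Zhu and Vidal [13] treated the multi-class cross-entropy loss.

For other data, global margin maximization is known at infinite width under convergence assumptions [2], and for leaky ReLU networks on symmetric [10] or nearly orthogonal [7] data. Univariate networks are studied in [4]. Wang and Ma [18] analyzed two points at an acute angle with frozen output weights, and found a limit that is not locally optimal. Our theorem shows that the limit on such data is globally optimal when both layers are trained. For general data the max-margin problem is computationally hard [20].

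We borrow several ideas. The dual certificate is from [19]. Showing that a KKT neuron is active on its whole class follows [10]. The plan of first proving that the loss becomes small and then invoking [8, 9] follows [6]. We also use the conservation law of [5], the perceptron potential as in [1], and the small-initialization approximation of [11].

## 2 Preliminaries

### 2.1 Problem setting

The network and the loss are
$$
f(\theta;x)=\sum_{i=1}^m a_i(x^Tw_i)_+,\qquad \mathcal L(\theta)=\sum_{n=1}^N\ell(q_n),\qquad q_n=y_nf(\theta;x_n),
$$
where $\theta=(w_i,a_i)_{i\in[m]}$ and $\ell(q)=\log(1+e^{-q})$. All norms are Euclidean. A neuron $(w,a)$ is *balanced* if $|a|=\|w\|$. A *flow* is a locally absolutely continuous curve on $[0,\infty)$ with $\dot\theta\in-\partial^\circ\mathcal L(\theta)$ almost everywhere, where $\partial^\circ$ is the Clarke subdifferential [3]. Our results hold for every such curve.

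Let $S(t)$ be the subdifferential of the ReLU. It equals $\{0\}$ for $t<0$, $[0,1]$ for $t=0$, and $\{1\}$ for $t>0$. For $\lambda\in\mathbb R^N$ define
$$
g_\lambda(u)=\sum_n\lambda_ny_n(x_n^Tu)_+ .
$$
A feasible $\theta$ is a *KKT point* of (1) if there are $\lambda_n\ge0$ and $\sigma_{ni}\in S(x_n^Tw_i)$ with
$$
w_i=a_i\sum_n\lambda_ny_n\sigma_{ni}x_n,\qquad a_i=g_\lambda(w_i),\qquad \lambda_n(q_n-1)=0.\tag{3}
$$

For $s\in\{+,-\}$, let $I_s=\{n:y_n=s\}$ and let $C_s$ be the convex cone generated by $\{x_n:n\in I_s\}$. Both labels occur unless we say otherwise, and $C_s=\{0\}$ if $I_s$ is empty. We set
$$
K_s=C_s-C_{-s},\qquad K_s^*=\{v:\ s\,y_nx_n^Tv\ge0\text{ for all }n\},
$$
and write $P_C$ for the projection onto a closed convex cone $C$. The data are *linearly separable* if some unit vector $b$ has $y_nb^Tx_n>0$ for all $n$. In that case we fix such a $b$ and $\gamma\in(0,1]$ with
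$$
y_nb^Tx_n\ge\gamma\|x_n\|,\qquad n\in[N].
$$

We rely on the following published result.

**Theorem A** (Lyu and Li [9]; Ji and Telgarsky [8]). *Suppose a flow has $\mathcal L(\theta(t_0))<\log2$. Then $\ell^{-1}(\mathcal L(\theta))/\|\theta\|^2$ is nondecreasing for $t\ge t_0$, $\mathcal L\to0$ and $\|\theta\|\to\infty$. Moreover, $\theta/\|\theta\|$ converges to a positive multiple of a KKT point of (1).*

### 2.2 Outline of our contributions

**Definition 1.** The dataset is *acutely separable* if, for both signs $s$, all $n,n'\in I_s$ (possibly equal), and all $z\in C_{-s}$ with $\|z\|\le1$,
$$
x_n^Tx_{n'}>(x_n^Tz)_+\,(x_{n'}^Tz)_+ .\tag{4}
$$

For orthogonally separable data the right side of (4) vanishes, so such data are acutely separable. Acutely separable data are linearly separable, by Lemma 1 below.

Let $H_s$ be the set of $n\in I_{-s}$ for which $x_n$ has a positive inner product with some point of class $s$. Only these points can push a neuron of sign $s$ away from its class.

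**Definition 2.** A neuron $(w,a)$ is *$s$-protected* if

- (P1) $sa>\|P_{K_s}(-w)\|$;
- (P2) $x_n^Tw>0$ for some $n\in I_s$;
- (P3) for each $n\in H_s$ there is $k_n\in(C_s-x_n)\cap K_s^*$ with $k_n^Tw>0$.

Lemma 3 shows that $P_{C_s}x_n-x_n$ belongs to the set in (P3) for acutely separable data. It also shows that (P1) follows from (P2) and (P3) for a balanced neuron of sign $s$.

**Theorem 1** (Main theorem). *Let the data be acutely separable, and let $\theta(t)$ be a flow whose initialization satisfies one of the following.*

*(i) **Small scale.** $\theta(0)=\epsilon\bar\theta$, where for each $s$ the vector $\bar\theta$ has a neuron with $\bar a=s\|\bar w\|$ and $s\sum_ny_n(x_n^T\bar w)_+>0$. The scale $\epsilon>0$ is below a threshold that depends only on the data and $\bar\theta$.*

*(ii) **Any scale.** For each $s$, $\theta(0)$ has an $s$-protected neuron. The other neurons are arbitrary.*

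*Then $\mathcal L(\theta(t))\to0$ and $\theta(t)/\|\theta(t)\|\to\theta^*/\|\theta^*\|$, where $\theta^*$ is a global minimizer of (1), even among networks of all widths. Moreover,*
$$
f(\theta^*;x)=(x^Tv_+^*)_+-(x^Tv_-^*)_+\quad\text{for all }x\in\mathbb R^d,
$$
*where $(v_+^*,v_-^*)$ is the unique solution of the second-order cone program*
$$
\min\ \|v_+\|+\|v_-\|\quad\text{s.t.}\quad x_n^Tv_s\ge1+(x_n^Tv_{-s})_+,\quad n\in I_s,\ s\in\{+,-\}.\tag{5}
$$

Condition (ii) can be met at width two. It also holds with high probability under standard random initializations, balanced or not.

**Corollary 1.** *Let the data be acutely separable. Draw the neurons independently, with $w_i\sim\mathcal N(0,\nu^2I)$ for any $\nu>0$, and with $a_i\neq0$ having a uniform sign independent of $w_i$. If*
$$
m\ge12\,(2N)^{2(\gamma^{-2}-1)}\log(2/\delta),
$$
*then with probability at least $1-\delta$ every flow from $\theta(0)$ satisfies the conclusion of Theorem 1.*

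On orthogonally separable data, case (i) recovers the main theorem of [19]. That theorem is stated for almost all small balanced initializations, but its proof starts from two neurons as in (i). Some such hypothesis is needed, since all output weights may have the same sign. On the same data $H_s$ is empty, so case (ii) contains the theorem of [6] for the logistic loss.

Our second theorem shows that Definition 1 is sharp. A finite dataset is *drawn from the cones* $C_+,C_-$ if each of its points with label $s$ is a nonzero element of $C_s$. Here one label may be absent.

**Theorem 2** (Sharpness). *Let the data be linearly separable.*

*(a) They are acutely separable if and only if, for every dataset drawn from their cones and every width, every KKT point of (1) is a global minimizer.*

*(b) Suppose that (4) is strictly reversed for some $s,n,n',z$. Then some dataset of at most three points drawn from the cones has the following property. For every $m\ge3$, there is a nonempty open set of initializations from which every flow has $\mathcal L\to0$ and converges in direction to a KKT point that is not a global minimizer.*

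### 2.3 Convex geometry of acute separability

Suppose that $\|z\|=1$ and both factors on the right of (4) are positive. Then (4) says that the components of $x_n$ and $x_{n'}$ orthogonal to $z$ have a positive inner product. Equivalently, the spherical triangle formed by the three directions has an acute angle at $z$. If one factor vanishes, (4) only asks that $x_n^Tx_{n'}>0$.

For a given pair $n,n'$, the worst $z$ maximizes the geometric mean of two linear forms over a convex set. The condition can therefore be tested with $O(N^2)$ second-order cone programs. Like orthogonal separability, it depends only on the class cones.

**Lemma 1.** *If the data are acutely separable, then (4) holds with $x_n,x_{n'}$ replaced by any nonzero $x,x'\in C_s$. Moreover, the data are linearly separable.*

**Proposition 1.** *Each of the following implies acute separability.*

*(a) $G_+,G_->0$ and $G_+G_->\max(G_\times,0)^2$, where $G_s=\min_{n,n'\in I_s}x_n^Tx_{n'}$ and $G_\times=\max_{y_n\ne y_{n'}}x_n^Tx_{n'}$. In particular, (2) suffices for any $\tau\ge0$.*

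*(b) Class $s$ lies within angle $\rho$ of a unit vector $\bar x_s$, the angle between $\bar x_+$ and $\bar x_-$ is $\Delta\le\pi/2-\rho$, and $\sqrt2\sin\rho<\sin(\Delta-\rho)$.*

Three families illustrate the gain over orthogonal separability.

- **Nearby clusters.** For small caps, (b) asks roughly for $\Delta>(1+\sqrt2)\rho$. Disjointness of the caps already requires $\Delta>2\rho$, whereas their orthogonal separability requires $\Delta\ge\pi/2+2\rho$.
- **Hidden biases.** Appending the coordinate $1$ to every input replaces $\tau$ by $\tau+1$ in (2). Theorem 1 therefore covers networks with trainable hidden biases on orthogonally separable data.
- **Gaussian mixtures.** Let $x_n=\bar x_{y_n}+\nu\xi_n$, with distinct unit means and independent $\xi_n\sim\mathcal N(0,I/d)$. For $d\ge\log(N/\delta)$, standard tail bounds show that with probability $1-\delta$ all $|\bar x_s^T\xi_n|$ and all $|\xi_n^T\xi_{n'}|$, $n\neq n'$, are $O(\sqrt{\log(N/\delta)/d})$. Hence (2) holds with $\tau=(1+(\bar x_+^T\bar x_-)_+)/2$ once $d\ge C\log(N/\delta)$. The constant $C$ depends only on $\nu$ and $\bar x_+^T\bar x_-$.

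**Remark 1** (Several classes). The multi-class model of [19] consists of independent one-versus-rest networks. Theorem 1 applies to each output whose binary labelling is acutely separable. By Proposition 1(a), this covers any number of tight clusters whose unit centres have a common inner product in $(0,1)$.

We do not claim the multi-class statement [19, Theorem 2], which needs a further hypothesis. Take orthonormal $x_1,x_2,x_3$ in three classes, so that the first output has labels $(+,-,-)$. Use three balanced neurons with these signs, where $x_n^Tw_i$ is positive for $n=i$ and negative otherwise. At any scale, neuron $i$ moves only along $x_i$, so the limit has cost at least $3$ in (1). The feasible network $(x^Tx_1)_+-(x^T(x_2+x_3))_+$ has cost $1+\sqrt2$.

## 3 Convex max-margin problem

Let $X$ have rows $x_n^T$, and let $D_1,\dots,D_p$ be the distinct matrices $\operatorname{diag}(\mathbb I(Xu\ge0))$. The convex reformulation of (1) in [15, 19] is
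$$
\begin{aligned}
\min\ &\sum_j(\|u_j\|+\|u_j'\|)\\
\text{s.t. }&\operatorname{diag}(y)\sum_jD_jX(u_j'-u_j)\ge\mathbf 1,\quad (2D_j-I)Xu_j\ge0,\quad(2D_j-I)Xu_j'\ge0 .
\end{aligned}\tag{6}
$$
Its dual maximizes $\sum_n\lambda_n$ over $\lambda\ge0$ subject to
$$
|g_\lambda(u)|\le\|u\|\quad\text{for all }u\in\mathbb R^d.\tag{7}
$$
A feasible point of (5) gives a feasible point of (6) with the same cost. A feasible point of (6) in turn gives a feasible balanced network with the same cost. The limit in Theorem 1 therefore also solves (6).

The next statement is the certificate of [19, Theorem 3], in the form that we need for Clarke KKT points.

**Proposition 2.** *Let $\theta$ be a KKT point with multiplier $\lambda$. Then all its neurons are balanced and $\frac12\|\theta\|^2=\sum_n\lambda_n$. If $\lambda$ satisfies (7), then $\theta$ minimizes (1) over all widths. In that case every neuron $(w',a')$ of every such minimizer is balanced and satisfies $g_\lambda(w')=a'$.*

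## 4 Dual feasibility of the dual variable

Fix $\lambda\ge0$. Call a unit vector $u$ *$s$-stationary with value $c>0$* if
$$
cu=s\sum_n\lambda_ny_n\sigma_nx_n\quad\text{for some }\sigma_n\in S(x_n^Tu).\tag{8}
$$
Taking the inner product with $u$ gives $c=sg_\lambda(u)$. By (3), the direction of each nonzero neuron of a KKT point is stationary with value $1$. Thus (7) can fail only if the network has missed a better direction. Acute separability rules this out.

**Proposition 3.** *Let the data be acutely separable, with one label possibly absent. If $u$ is $s$-stationary, then $x_n^Tu>0$ for all $n\in I_s$, and $u$ is the unique maximizer of $sg_\lambda$ on the unit ball.*

**Theorem 3.** *Let the data be acutely separable, with one label possibly absent. Then every KKT point of (1) is a global minimizer over all widths. If both labels occur, then (5) has a unique solution $(v_+^*,v_-^*)$, and every KKT point computes $(x^Tv_+^*)_+-(x^Tv_-^*)_+$.*

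## 5 Sub-gradient flow dynamics of logistic loss

Along a flow, let $\lambda_n(t)=-\ell'(q_n(t))\in(0,1)$. By the Clarke chain rule and measurable selection, there are measurable $\sigma_{ni}(t)\in S(x_n^Tw_i(t))$ such that, almost everywhere,
$$
\dot w_i=a_i\sum_n\lambda_ny_n\sigma_{ni}x_n,\qquad \dot a_i=g_\lambda(w_i).\tag{9}
$$
We write $\Lambda_i=\sum_n\lambda_n\sigma_{ni}\|x_n\|$. The data are acutely separable throughout this section.

**Lemma 2.** *Each $a_i^2-\|w_i\|^2$ is constant, and $\int_0^\infty\|\dot\theta\|^2dt\le\mathcal L(\theta(0))$. Almost everywhere,*
$$
\gamma|a_i|\Lambda_i\le\operatorname{sign}(a_i)\,b^T\dot w_i\le\|\dot w_i\|\le|a_i|\Lambda_i,\qquad|\dot a_i|\le\Lambda_i\|w_i\|.\tag{10}
$$

The next lemma gives explicit tests for protection.

**Lemma 3.** *For $n\in H_s$, let $\pi_n=P_{C_s}x_n$.*

*(a) We have $\pi_n-x_n\in K_s^*$. For small $\eta>0$, the vector $(1+\eta)\pi_n-x_n$ satisfies all the inequalities defining $K_s^*$ strictly.*

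*(b) If $sa\ge\|w\|$, then (P2) and (P3) imply (P1).*

*(c) If $sa>0$ and $s\,y_nx_n^Tw>0$ for all $n\in[N]$, then $(w,a)$ is $s$-protected.*

A protected neuron may lose points of its class, but it never loses all of them. This forces the output weights to grow.

**Proposition 4.** *If some neuron is $s$-protected at some time, then $\sup_t\max_i s\,a_i(t)=\infty$.*

**Proposition 5.** *In case (i) of Theorem 1, for each $s$ some neuron becomes $s$-protected in finite time.*

### 5.1 Property of acutely separable datasets

It remains to exclude a neuron that grows by fitting only part of its class. Proposition 3 does this for stationary directions. Along the flow, however, the weights $\lambda_n(t)$ vary, and Theorem A is not available until the data are fitted. The following lemma allows arbitrary time-varying weights.

**Lemma 4.** *Let $w:[0,\infty)\to\mathbb R^d$ be locally absolutely continuous, with*
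$$
\dot w=s\sum_n\mu_ny_nx_n
$$
*almost everywhere. Suppose the $\mu_n\ge0$ are measurable and $\mu_nx_n^Tw\ge0$ for all $n\in I_{-s}$. If $x_{n_0}^Tw$ is bounded above for some $n_0\in I_s$, then $w$ is bounded.*

Combining this with the energy bound of Lemma 2 gives the following.

**Proposition 6.** *If $\sup_t\max_i s\,a_i(t)=\infty$, then $q_n(t)\to\infty$ for every $n\in I_s$.*

**Proof of Theorem 1.** For each $s$, some neuron is $s$-protected at some time. This holds by assumption in case (ii), and by Proposition 5 in case (i). Propositions 4 and 6 give $q_n\to\infty$ for all $n$, so $\mathcal L\to0$. By Theorem A, the flow converges in direction to a KKT point. Theorem 3 shows that this point is a global minimizer and identifies the function it computes. ∎

## 6 Conclusion

Global margin maximization by two-layer ReLU networks does not require the classes to be a right angle apart. It is enough that each class subtends an acute angle when viewed from the other, and this is the exact condition on the class cones for all KKT points to be optimal.

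Theorem 2 does not exclude global convergence for particular datasets or initializations outside this class. We also leave open discrete-time versions of Theorem 1, and whether the exponential dependence on $\gamma^{-2}$ in Corollary 1 is needed.

## A Proofs in Section 2.3

### A.1 Proof of Lemma 1

Write $x=\sum_n\alpha_nx_n$ and $x'=\sum_n\alpha'_nx_n$, with nonnegative coefficients supported on $I_s$. Sublinearity of $(\cdot)_+$ and (4) give
$$
(x^Tz)_+(x'^Tz)_+\le\sum_{n,n'}\alpha_n\alpha'_{n'}(x_n^Tz)_+(x_{n'}^Tz)_+<x^Tx'.
$$

Suppose that the data are not linearly separable. By Gordan's theorem, $\sum_{I_+}\alpha_nx_n=\sum_{I_-}\alpha_nx_n=:p$ for some nonzero $\alpha\ge0$. Inner products within a class are positive, so $p\ne0$. Taking $x=x'=p$ and $z=p/\|p\|$ gives $\|p\|^2>\|p\|^2$, a contradiction. ∎

### A.2 Proof of Proposition 1

It suffices to check (4) for unit vectors $z\in C_{-s}$.

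(a) Write $z=\bar z/\|\bar z\|$, where $\bar z$ is a convex combination of points of class $-s$. Then $\|\bar z\|^2\ge G_{-s}$, and $x_n^T\bar z\le G_\times$ for $n\in I_s$. The right side of (4) is thus at most $\max(G_\times,0)^2/G_{-s}<G_s$.

(b) The hypotheses give $\rho<\Delta$ and hence $\rho<\pi/4$. So inner products within a class are positive. The angle $\phi$ between $z$ and $\bar x_s$ lies in $[\Delta-\rho,\pi/2]$.

Each point of class $s$ is a positive multiple of a point in the ball of radius $\sin\rho$ about $\bar x_s$. The projection of this ball onto $z^\perp$ has radius $\sin\rho$, and its centre has norm $\sin\phi>\sqrt2\sin\rho$. Any two of its points therefore have a positive inner product. Hence $x_n^Tx_{n'}>(x_n^Tz)(x_{n'}^Tz)$, which together with $x_n^Tx_{n'}>0$ gives (4). ∎

## B Proofs in Sections 3 and 4

### B.1 Proof of Proposition 2

Since $\sigma_{ni}x_n^Tw_i=(x_n^Tw_i)_+$, (3) gives $\|w_i\|^2=a_ig_\lambda(w_i)=a_i^2$. Therefore
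$$
\tfrac12\|\theta\|^2=\sum_ia_ig_\lambda(w_i)=\sum_n\lambda_nq_n=\sum_n\lambda_n.
$$
Under (7), every feasible $\theta'$ of any width satisfies
$$
\sum_n\lambda_n\le\sum_n\lambda_nq_n(\theta')=\sum_ia_i'g_\lambda(w_i')\le\sum_i|a_i'|\,\|w_i'\|\le\tfrac12\|\theta'\|^2 .
$$
Equality throughout forces $|a_i'|=\|w_i'\|$ and $g_\lambda(w_i')=a_i'$ for each $i$. ∎

### B.2 Proof of Proposition 3

Write (8) as $cu=p-r$, where
$$
p=\sum_{I_s}\lambda_n\sigma_nx_n\in C_s,\qquad r=\sum_{I_{-s}}\lambda_n\sigma_nx_n\in C_{-s}.
$$
We have $r^Tu\ge0$, so $p^Tu\ge c>0$ and $p\ne0$.

Let $n\in I_s$. If $r=0$, then $c\,x_n^Tu=x_n^Tp>0$. Otherwise put $z=r/\|r\|$. From $0\le c\,z^Tu=z^Tp-\|r\|$ we get $\|r\|\le p^Tz$. Lemma 1 then gives
$$
c\,x_n^Tu=x_n^Tp-\|r\|\,x_n^Tz\ge x_n^Tp-(p^Tz)_+(x_n^Tz)_+>0 .
$$
This proves the first claim. In particular, $\sigma_n=1$ on $I_s$.

Let $u'$ also be $s$-stationary, with value $c'$. It too is active on all of $I_s$. Since $\sigma_nt\le t_+$ for all real $t$,
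$$
c'=\sum_{I_s}\lambda_nx_n^Tu'-\sum_{I_{-s}}\lambda_n(x_n^Tu')_+\le(p-r)^Tu'=c\,u^Tu' .
$$
By symmetry $c\le c'\,u^Tu'$. These two inequalities force $u=u'$.

Finally, let $u'$ maximize $sg_\lambda$ on the unit ball. The maximum is at least $c>0$, so $\|u'\|=1$. Clarke's necessary condition and the sum rule give (8) at $u'$ with some constant $c'\ge0$. Then $c'=sg_\lambda(u')>0$, so $u'$ is $s$-stationary and equals $u$. ∎

### B.3 Proof of Theorem 3

Let $\theta$ be a KKT point with multiplier $\lambda$. If $I_s$ is empty, then $sg_\lambda\le0$. Otherwise feasibility requires a neuron with $sa_i>0$. By (3) and Proposition 2, $u_s=w_i/|a_i|$ is $s$-stationary with value $1$. Proposition 3 gives $sg_\lambda\le1$ on the unit ball. Thus (7) holds, and $\theta$ is a global minimizer over all widths by Proposition 2.

Now let both labels occur. We first note that a KKT point exists. The program (5) is coercive, and $v_\pm=\pm Mb$ is strictly feasible for large $M$. So it has a solution with Lagrange multipliers. Its optimality conditions are (3) for the two neurons $\big(v_s/\sqrt{\|v_s\|},\,s\sqrt{\|v_s\|}\big)$.

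Fix one KKT point and its directions $u_\pm$. By Propositions 2 and 3, in any minimizer $\theta'$ over all widths, each nonzero neuron has $w_i'=|a_i'|\,u_{\operatorname{sign}(a_i')}$. Put $c_s=\sum_{i:\,sa_i'>0}(a_i')^2$. The cost of $\theta'$ is $c_++c_-$, and feasibility reads
$$
c_s\,x_n^Tu_s\ge1+c_{-s}(x_n^Tu_{-s})_+,\qquad n\in I_s,\ s\in\{+,-\}.
$$
If two pairs $(c_+,c_-)$ satisfy these inequalities, so does their coordinatewise minimum. The optimal pair is therefore unique, and all minimizers compute $c_+(x^Tu_+)_+-c_-(x^Tu_-)_+$.

Feasible points of (5) correspond, with equal cost, to feasible balanced networks with one neuron of each sign. Hence $v_s^*=c_su_s$ is the unique solution of (5). ∎

## C Proofs in Section 5

Negating all labels and all output weights exchanges the two signs. We therefore take $s=+$ in this appendix.

### C.1 Proof of Lemma 2

A locally absolutely continuous function $\varphi$ has $\dot\varphi=0$ almost everywhere on $\{\varphi=0\}$. Hence, for any selection $\sigma\in S(\varphi)$,
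$$
\frac{d}{dt}\varphi_+=\sigma\dot\varphi\quad\text{almost everywhere}.\tag{11}
$$
With (9), this gives $\frac d{dt}\mathcal L=-\|\dot\theta\|^2$. Also $w_i^T\dot w_i=a_ig_\lambda(w_i)=a_i\dot a_i$. The bounds (10) follow from (9), the triangle inequality and the choice of $b$. ∎

### C.2 Proof of Lemma 3

(a) The projection satisfies $x^T(\pi_n-x_n)\ge0$ for all $x\in C_+$, and $\pi_n^T(\pi_n-x_n)=0$. Since $n\in H_+$, we have $\pi_n\ne0$. Put $z=\pi_n/\|\pi_n\|$, so that $x_n^Tz=\|\pi_n\|$. For $n'\in I_-$, condition (4) for the negative class gives
$$
x_{n'}^Tx_n>(x_{n'}^Tz)_+\|\pi_n\|\ge x_{n'}^T\pi_n .
$$
So $\pi_n-x_n\in K_+^*$, with strict inequalities on $I_-$. Every positive point has a positive inner product with $\pi_n$. Adding $\eta\pi_n$ for small $\eta>0$ therefore makes all the inequalities strict.

(b) There is $v\in K_+^*$ with $v^Tw>0$. If $H_+\neq\emptyset$, take any $k_n$ from (P3). Otherwise take the point in (P2). Thus $-w\notin K_+$, and so $\|P_{K_+}(-w)\|<\|w\|\le a$.

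(c) Here $-w$ lies in the polar cone of $K_+$, so its projection is $0$ and (P1) holds. (P2) is immediate. (P3) holds with $k_n=\pi_n-x_n$, because $\pi_n^Tw\ge0>x_n^Tw$. ∎

### C.3 Proof of Proposition 4

Shift time so that $(w,a)$ is protected at time $0$. As long as $a>0$, (9) gives $w(t)\in w(0)+K_+$. Hence
$$
\|w(t)\|^2\ge\operatorname{dist}(-w(0),K_+)^2=\|w(0)\|^2-\|P_{K_+}(-w(0))\|^2 .
$$
By Lemma 2 and (P1), $a(t)^2\ge a(0)^2-\|P_{K_+}(-w(0))\|^2>0$. So $a$ stays above a positive constant for all time. Consequently $k_n^Tw(t)\ge k_n^Tw(0)>0$ for all $n\in H_+$ and all $t$.

We claim that $M(t)=\max_{n\in I_+}x_n^Tw(t)$ stays positive. Suppose that it first vanishes at $t_1>0$. For $n\in H_+$, write $k_n=p_n-x_n$ with $p_n\in C_+$. Then
$$
x_n^Tw(t_1)<p_n^Tw(t_1)\le0.
$$
So on some interval $[t_1-\varepsilon,t_1]$, no point of $H_+$ contributes to $\dot w$. Every other term of $\dot w$ has a nonnegative inner product with every positive point. Thus $M$ is nondecreasing on that interval, a contradiction.

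Suppose that all $a_i(t)$ are bounded above. By Lemma 2, the neurons with $a_i>0$ are then uniformly bounded. So for $n\in I_+$, $q_n$ is bounded above and $\lambda_n$ is bounded away from $0$. The protected neuron is always active on a positive point, so (10) bounds $b^T\dot w$ below by a positive constant. Hence $\|w\|\to\infty$ and $a\to\infty$, a contradiction. ∎

### C.4 Proof of Proposition 5

Let $R=\sum_n\|x_n\|$ and $g(u)=\sum_ny_n(x_n^Tu)_+$. Let $(w,a)$ be the neuron that starts at $\epsilon(\bar w,\|\bar w\|)$, where $g(\bar w)>0$. It stays balanced and $|\dot a|\le R|a|$, so $a=\|w\|>0$ for all time.

By Lemma 3(a), we can choose $c>0$ and $k_n\in C_+-x_n$ for $n\in H_+$, such that $y_{n'}k_n^Tx_{n'}\ge c$ for all $n'$. Fix $T>0$ with
$$
\frac{Tc\,g(\bar w)}{4R}>\|k_n\|\,\|\bar w\|\quad\text{for all }n\in H_+ .
$$
By (10), $\|\theta(t)\|\le\epsilon\|\bar\theta\|e^{RT}$ on $[0,T]$. For small $\epsilon$, we therefore have $|\lambda_n-\frac12|\le\gamma/4$ on $[0,T]$ for all $n$.

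Let $h=\sum_ny_n\sigma_nx_n$, where $\sigma_n$ are the selections in (9) for this neuron. Then $\|h\|\ge b^Th\ge\gamma\sum_n\sigma_n\|x_n\|$. Hence $\|\dot w/a-h/2\|\le\|h\|/4$. By (11),
$$
\frac d{dt}g(w)=h^T\dot w\ge\frac a4\|h\|^2\ge0 .
$$
So $g(w)\ge\epsilon g(\bar w)>0$ on $[0,T]$. It follows that some positive point is active at each of these times, and that $a\ge\epsilon g(\bar w)/R$.

Since all $\lambda_n\ge1/4$, we get $k_n^T\dot w\ge c\,\epsilon g(\bar w)/(4R)$ on $[0,T]$. The choice of $T$ gives $k_n^Tw(T)>0$. Thus (P2) and (P3) hold at time $T$, and Lemma 3(b) gives (P1). ∎

### C.5 Proof of Lemma 4

**Step 1: normalization.** Replace $w$ by $w-Mb$ for a large constant $M$. This increases $x_n^Tw$ for $n\in I_-$, so the hypotheses are preserved. We may thus assume that
$$
r:=-e^Tw\ge0\quad\text{for all }t,\qquad\text{where }e=x_{n_0}/\|x_{n_0}\|.
$$
The $\mu_n$ are locally integrable, because $b^T\dot w\ge\gamma\sum_n\mu_n\|x_n\|$. Let $J=\{n\in I_-:e^Tx_n>0\}$, and set
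$$
\alpha=\sum_{n\notin J}\mu_ny_n\,e^Tx_n,\qquad\beta=\sum_{n\in J}\mu_n\,e^Tx_n,\qquad A(t)=A_0+\int_0^t\alpha .
$$
The constant $A_0>\|w(0)\|$ is chosen later. Every term in $\alpha$ and $\beta$ is nonnegative, and $\dot r=\beta-\alpha$.

Let $C=\max_{n\in I_+}\|x_n\|/e^Tx_n\ge1$. The negative points contribute nonpositive terms to $w^T\dot w$, so $w^T\dot w\le C\alpha\|w\|$. Hence
$$
\|w\|\le CA.\tag{12}
$$
It suffices to bound $A$. If $J$ is empty, then $\int_0^t\alpha\le r(0)$ and we are done. Assume that $J\ne\emptyset$.

**Step 2: central projection.** Define the compact convex set
$$
Z=\operatorname{conv}\Big\{\frac{x_n}{e^Tx_n}-e:\ n\in J\Big\}\subset e^\perp .
$$
For $z\in Z$, the vector $e+z$ is a nonzero element of $C_-$. We claim that
$$
y_n\,z^Tx_n<\|z\|^2\,y_n\,e^Tx_n\qquad\text{for all }z\in Z,\ n\notin J.\tag{13}
$$
For $n\in I_+$, apply (4) to the pair $x_n,x_{n_0}$ and the unit vector along $e+z$. This gives $(1+\|z\|^2)\,e^Tx_n>(e+z)^Tx_n$, which is (13). For $n\in I_-\setminus J$, we have $(e+z)^Tx_n>0$ and $e^Tx_n\le0$. So the left side of (13) is negative and the right side is nonnegative.

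Taking $n=n_0$ in (13) shows that $0\notin Z$. By compactness, (13) remains true with $\|z\|^2-c$ in place of $\|z\|^2$, for some $c>0$.

When $\beta(t)>0$, write $\sum_{n\in J}\mu_nx_n=\beta\,(e+z_t)$ with $z_t\in Z$. When $\beta(t)=0$, let $z_t$ be any point of $Z$. The hypothesis on the negative points gives
$$
z_t^Tw\ge r\ge0\quad\text{whenever }\beta>0.\tag{14}
$$
Summing the strengthened form of (13) with weights $\mu_n$ gives, almost everywhere,
$$
z^T\dot w\le(\|z\|^2-c)\,\alpha-\beta\,z^Tz_t\quad\text{for all }z\in Z.\tag{15}
$$

**Step 3: a Lyapunov function.** Put $B=A+r$ and $D=A-r$. Then $\dot B=\beta$ and $\dot D=2\alpha-\beta$. Also $|D|\le B$, and $A\le B\le(1+C)A$ by (12). Define
$$
V=\max_{z\in Z}\Big(z^Tw-\frac D2\|z\|^2\Big).
$$
This function is locally absolutely continuous. Since $0\notin Z$, we can choose $A_0$ so large that $V(0)<0$.

Consider a time at which $V$, $w$ and $D$ are differentiable and the relations above hold. Let $z_*$ be a maximizer at that time. The function $V-(z_*^Tw-\frac D2\|z_*\|^2)$ is nonnegative and vanishes at that time, so its derivative vanishes too. By (15),
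$$
\dot V=z_*^T\dot w-\tfrac12(2\alpha-\beta)\|z_*\|^2\le-c\alpha-\beta\big(z_*^Tz_t-\tfrac12\|z_*\|^2\big).\tag{16}
$$
Since $Z$ is convex, optimality of $z_*$ gives $(w-Dz_*)^T(z_t-z_*)\le0$. This rearranges to
$$
D\big(z_*^Tz_t-\tfrac12\|z_*\|^2\big)\ge z_t^Tw-V.\tag{17}
$$

Suppose that $V<0$ and $\beta>0$. By (14), $0>V\ge-\frac D2\|z_t\|^2$, so $D>0$. Then (14) and (17) give
$$
z_*^Tz_t-\tfrac12\|z_*\|^2\ge-\frac VD\ge-\frac VB .
$$
Substituting into (16), we obtain
$$
\dot V\le-c\alpha+\frac{\beta V}{B}\quad\text{almost everywhere on }\{V<0\}.\tag{18}
$$
For $\beta=0$, (18) is immediate from (16).

By (18), $V$ is nonincreasing while it is negative, so it is negative for all time. Using $\dot B=\beta$, we conclude that
$$
\frac d{dt}\frac VB\le-\frac{c\,\alpha}B\le-\frac c{1+C}\,\frac d{dt}\log A .
$$
For any fixed $z_0\in Z$, (12) gives $V/B\ge-C\|z_0\|-\frac12\|z_0\|^2$. Hence $\log A$ is bounded above, and $w$ is bounded by (12). ∎

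### C.6 Proof of Proposition 6

Constants in this proof may depend on the data and on the trajectory, but not on $t$.

**Step 1: one neuron is unbounded and eventually positive.** Choose $j$ with $\sup_ta_j(t)=\infty$, and put $\rho=\|w_j(0)\|$. By Lemma 2, $w_j$ is unbounded and
$$
a_j^2\ge\|w_j\|^2-\rho^2 .\tag{19}
$$
Given $t_1$ with $a_j(t_1)>0$, let $t_0$ be the last earlier zero of $a_j$, or $t_0=0$ if there is none. In both cases $\|w_j(t_0)\|\le\rho$. On $(t_0,t_1)$, (10) gives $b^T\dot w_j\ge\gamma\|\dot w_j\|$. Therefore
$$
b^Tw_j(t_1)\ge-\rho+\gamma\big(\|w_j(t_1)\|-\rho\big).
$$
Choose $t_1$ with $a_j(t_1)$ so large that the right side exceeds $\rho+1$. After $t_1$, and as long as $a_j>0$, the quantity $b^Tw_j$ is nondecreasing. So $\|w_j\|\ge\rho+1$, and (19) gives $a_j\ge1$. By continuity, $a_j\ge1$ on all of $[t_1,\infty)$.

**Step 2: each $q_n$ either tends to $\infty$ or is bounded above.** Fix a $C^1$ function $\chi$ with $\chi(a)=0$ for $|a|\le1$ and $\chi(a)=a$ for $|a|\ge2$. Define
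$$
\tilde q_n=y_n\sum_i\chi(a_i)(x_n^Tw_i)_+ .
$$
By Lemma 2, $\|w_i\|$ is bounded when $|a_i|\le2$. Hence $|q_n-\tilde q_n|\le C_1$.

Only neurons with $|a_i|\ge1$ contribute to the derivative of $\tilde q_n$, and for these $\|w_i\|\le C_2|a_i|$. We also have $\lambda_n(x_n^Tw_i)_+\le\Lambda_i\|w_i\|$ and $\lambda_n\sigma_{ni}\|x_n\|\le\Lambda_i$. By (10) and (11),
$$
\lambda_n|\dot{\tilde q}_n|\le C_3\sum_{i:\,|a_i|\ge1}\big(\Lambda_i^2\|w_i\|^2+\Lambda_i^2a_i^2\big)\le C_4\sum_ia_i^2\Lambda_i^2\le\frac{C_4}{\gamma^2}\|\dot\theta\|^2 .
$$
For any real $M$, we have $\lambda_n\ge-\ell'(M+C_1)>0$ whenever $\tilde q_n\le M$. Since $\|\dot\theta\|^2$ is integrable, $\min(\tilde q_n,M)$ has finite total variation, and so it converges.

If $q_n\not\to\infty$, choose $M>\liminf_t\tilde q_n$. The limit of $\min(\tilde q_n,M)$ is then less than $M$. So $\tilde q_n$ and $q_n$ are bounded above.

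**Step 3: conclusion.** Suppose that $n_0\in I_+$ and $q_{n_0}\not\to\infty$. By Step 2, $\lambda_{n_0}\ge c>0$ for all time. At almost every $t\ge t_1$ with $x_{n_0}^Tw_j>0$, (10) gives $\|\dot w_j\|\ge\gamma c\|x_{n_0}\|$. Hence, almost everywhere on $[t_1,\infty)$,
$$
\Big|\frac d{dt}(x_{n_0}^Tw_j)_+\Big|\le\frac{\|\dot w_j\|^2}{\gamma c}.
$$
The right side is integrable, so $x_{n_0}^Tw_j$ is bounded above. Lemma 4 applies on $[t_1,\infty)$ with $\mu_n=a_j\lambda_n\sigma_{nj}$, and shows that $w_j$ is bounded. This contradicts Step 1. ∎

## D Proofs of the remaining main results

### D.1 Proof of Corollary 1

Fix $s$ and let $\xi\sim\mathcal N(0,I)$. Write
$$
\frac{s\,y_nx_n}{\|x_n\|}=\gamma_n\,sb+v_n,\qquad v_n\perp b .
$$
Then $\gamma_n\ge\gamma$ and $\|v_n\|^2\le1-\gamma^2$. Put $r=\sqrt{2(1-\gamma^2)\log(2N)}$. By the Gaussian tail bound and a union bound, with probability at least $1/2$ we have $v_n^T\xi\ge-r$ for all $n$.

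This event is independent of $b^T\xi$. For $t\ge0$,
$$
\Pr(s\,b^T\xi>t)=\int_0^\infty\frac{e^{-(t+u)^2/2}}{\sqrt{2\pi}}\,du\ge\frac{e^{-t^2}}{2\sqrt2}.
$$
Take $t=r/\gamma$. On the intersection of the two events, $s\,y_nx_n^T\xi>0$ for all $n$.

By Lemma 3(c), each neuron is therefore $s$-protected with probability at least
$$
p_0=\frac{1}{8\sqrt2}\,(2N)^{-2(\gamma^{-2}-1)}.
$$
Condition (ii) of Theorem 1 fails with probability at most $2e^{-mp_0}\le\delta$. ∎

### D.2 Proof of Theorem 2

If the data are acutely separable, then by Lemma 1 so is every dataset drawn from their cones. Theorem 3 then shows that all KKT points are global minimizers.

For the converse, suppose that (4) fails for some $x,x'$ in the positive class and some $z\in C_-$. The other sign is symmetric.

**Step 1: the dataset.** Suppose first that the right side of (4) is positive. We may take $\|z\|=1$. Let $P=I-zz^T$, so that $(Px)^T(Px')\le0$. Linear separability implies that $P$ does not vanish on the segment $[x,x']$. Moving $x'$ toward $x$ and rescaling, we obtain points of $C_+$ of the form
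$$
x_j=e_j+\alpha_jz,\qquad\alpha_j>0,\quad e_j\perp z,\quad\|e_j\|=1\qquad(j=1,2),
$$
with $e_1^Te_2=-\eta$ and $\eta\in[0,1/4]$. If (4) is strictly reversed, we can take $\eta>0$. The new dataset is $(x_1,+),(x_2,+),(z,-)$.

If the right side of (4) is zero, the same argument with $P=I$ gives unit vectors $x_j=e_j\in C_+$ with $e_1^Te_2=-\eta$. We then use only these two points, in the spirit of an example in [17]. In that case, delete $z$, $\mu$ and the third neuron from all the formulas below.

**Step 2: a KKT point.** Let $\mathcal Z=\{\sigma_1x_1+\sigma_2x_2:\sigma\in[0,1]^2\}$. The distance from $\mu z$ to $\mathcal Z$ is at most $1$ at $\mu=\max_j\alpha_j$, and it tends to infinity with $\mu$. Choose $\mu\ge\max_j\alpha_j$ at which it equals $1$. Let $\sigma_1x_1+\sigma_2x_2$ be the nearest point, and put
$$
e_3=\mu z-\sigma_1x_1-\sigma_2x_2 .
$$
Optimality of the nearest point means that $\sigma_j\in S(x_j^Te_3)$. Hence $1=\mu z^Te_3-\sum_j(x_j^Te_3)_+$, and so $z^Te_3>0$.

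Set $c_3=1/z^Te_3$ and $c_j=1+c_3(x_j^Te_3)_+$ for $j=1,2$. Let $\theta^\dagger$ have the neurons
$$
(\sqrt{c_1}\,e_1,\sqrt{c_1}),\qquad(\sqrt{c_2}\,e_2,\sqrt{c_2}),\qquad(\sqrt{c_3}\,e_3,-\sqrt{c_3}).
$$
All margins of $\theta^\dagger$ equal $1$. We check (3) with $\lambda=(1,1,\mu)$. For $j=1,2$, the first equation is $e_j=x_j-\mu\cdot(\alpha_j/\mu)z$. Its coefficients are admissible, because $x_j^Te_j=1$, $x_{3-j}^Te_j\le0$, $z^Te_j=0$ and $\alpha_j/\mu\in[0,1]$. For the third neuron, the first equation is the definition of $e_3$. The second equation follows from the first, since the neurons are balanced and nonzero.

**Step 3: this point is not a global minimizer.** Let $c=\min(c_1,c_2)$. Decrease $c_1$ and $c_2$ by $c$, which frees a neuron. Use that neuron to compute
$$
x\mapsto\frac{c}{1-\eta}\big(x^T(e_1+e_2)\big)_+ .
$$
The outputs on the data are unchanged, and the cost changes by $c\big(\sqrt{2/(1-\eta)}-2\big)<0$. This proves (a).

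**Step 4: strict local optimality when $\eta>0$.** For $\theta$ near $\theta^\dagger$, the signs of the $a_i$ are unchanged. We also have $x_j^Tw_j>0>x_{3-j}^Tw_j$ for $j=1,2$, and $z^Tw_3>0$. Using $\sigma t\le t_+$ for $\sigma\in[0,1]$, we get $a_ig_\lambda(w_i)\le|a_i|\,e_i^Tw_i$ for each $i$. If $\theta$ is also feasible, then
$$
\tfrac12\|\theta^\dagger\|^2=\sum_n\lambda_n\le\sum_ia_ig_\lambda(w_i)\le\sum_i|a_i|\,e_i^Tw_i\le\tfrac12\|\theta\|^2 .
$$
Equality forces $w_i=|a_i|e_i$ and forces all margins to equal $1$. These conditions give $a_i^2=c_i$, that is, $\theta=\theta^\dagger$. Consequently the direction of $\theta^\dagger$ is a strict local maximizer, on the unit sphere, of
$$
\Gamma(\theta)=\frac{\min_nq_n}{\|\theta\|^2}.
$$

**Step 5: trapping the flow.** Choose a small closed spherical ball $U$ about this direction, and a number $\Gamma_0$, such that
$$
\max_{\partial U}\Gamma<\Gamma_0<\Gamma(\theta^\dagger)=\max_U\Gamma .
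$$
Let $\tilde\Gamma=\ell^{-1}(\mathcal L)/\|\theta\|^2$. Then $\tilde\Gamma\le\Gamma$, and $\tilde\Gamma(r\theta^\dagger)\to\Gamma(\theta^\dagger)$ as $r\to\infty$. So the open set
$$
\big\{\theta:\ \theta/\|\theta\|\in\operatorname{int}U,\ \ \mathcal L(\theta)<\log2,\ \ \tilde\Gamma(\theta)>\Gamma_0\big\}
$$
is nonempty. By Theorem A, a flow that starts in this set keeps $\Gamma\ge\tilde\Gamma>\Gamma_0$, so its direction never reaches $\partial U$. It has $\mathcal L\to0$ and converges in direction to a KKT point with normalized margin at most $\Gamma(\theta^\dagger)$. By Step 3, that margin is not maximal.

For larger widths, add neurons that have negative inner products with all the data points. This is a nonempty open condition, because the points are linearly independent. Such neurons never move and do not affect the others, and they vanish in the limiting direction. This proves (b). ∎
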